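# Limits of Accuracy for Estimating Youden's Index When the Crossing Points Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Youden index of the best diagnostic test based on a continuous marker is the total variation distance between the healthy and diseased distributions. Hsieh and Turnbull estimated it for smooth densities that cross once. We determine what is possible with no smoothness and at most $k$ crossings, at unknown points. Suppose that the smaller sample size $n$ exceeds an absolute constant. Among estimators with variance at most $V/n$, where $2\le V\le e^{\sqrt n}$, the least worst-case bias has exact order $\min\{1,\sqrt{k/(n\log V)}\}$. The minimax mean square error has exact order $\min\{1,k/(n\log(k+1))\}$. Uniformly consistent estimation is therefore possible exactly when $k=o(n\log n)$, whereas the empirical estimator requires $k=o(n)$. A single rank-based estimator attains the minimax rate for every $k$ and satisfies an oracle inequality for arbitrary continuous distributions.

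**Key words and phrases:** Adaptive estimation, bias-variance trade-off, bootstrap, crossing points, diagnostic markers, minimax lower bound, total variation distance, Youden index.

## 1. Introduction

Let a marker have continuous distribution function $F$ among healthy individuals and $G$ among diseased ones. Write $f$ and $g$ for their densities with respect to a common dominating measure. A test that declares disease on a set $A$ has Youden (1950) index $G(A)-F(A)$. The best attainable value is

$$\eta=\sup_A\{G(A)-F(A)\}=\tfrac12\int|f-g|.$$

Hsieh and Turnbull (1992) studied the estimation of $\eta$ under the following assumption.

(A1) The densities agree at some point $\theta$, with $f>g$ to its left and $f<g$ to its right.

In that case $\eta=\max_x\{F(x)-G(x)\}$. For smooth densities crossing at a nonzero angle, they showed that the empirical maximum $\hat\eta$ is asymptotically normal and that kernel smoothing can lower its mean square error (MSE). Their Remark 1 notes that $\hat\eta$ is biased upward. It also reports that, in simulations, a bootstrap correction exchanged bias for variance without lowering the MSE.

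This suggests two questions. How much bias can any method remove for a given increase in variance? And how far can (A1) be weakened before $\eta$ becomes impossible to estimate? The assumption already fails when both low and high readings indicate disease.

Let $\mathcal A_k$ consist of the sets obtained by cutting the line into at most $k+1$ intervals and taking the union of some of them. Define

$$\eta_k=\max_{A\in\mathcal A_k}\{G(A)-F(A)\},\qquad \rho_k=\eta-\eta_k .$$

Thus $\rho_k$ is the loss from allowing only $k$ cutoffs. Let $\mathcal P_k$ be the class of continuous pairs $(F,G)$ with $\rho_k=0$, that is, those for which $f-g$ changes sign at most $k$ times. The crossing points are unknown, and nothing else is assumed. Pairs satisfying (A1) belong to $\mathcal P_1$.

The data are independent samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$. By symmetry we take $m\ge n$. Estimators may be randomized; averaging over the randomization preserves the bias and cannot increase the variance. The letters $c,C,n_0$ denote positive absolute constants, which may change from line to line.

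Section 2 gives a lower bound for the bias of any estimator with a given variance. Section 3 constructs estimators that attain it, deduces the minimax rate, and removes the need to know $k$. Section 4 treats densities that may cross infinitely often. The main proofs are in the Appendix.

The closest earlier work concerns distributions on $k$ *known* categories. Valiant and Valiant (2011) showed that order $k/\log k$ observations suffice to estimate their distance to a fixed accuracy. Jiao, Han and Weissman (2018) found the minimax MSE to be of order $k/(n\log n)$ when $n\gtrsim k/\log k$ and $\log n\lesssim\log k$. In that range our lower bound for the MSE follows from theirs. Their upper bound does not apply to $\mathcal P_k$, for which the best previous bound known to us is the rate $k/n$ of the empirical estimator (Devroye and Lugosi 2001).

The categories cannot simply be estimated first, because there may be more crossings than observations. Unknown cutoffs also do change the rate in the related testing problem. For fixed small $\epsilon$, testing $F=G$ against $\eta_k\ge\epsilon$ takes order $k^{4/5}$ observations, compared with $k^{2/3}$ for known categories (Diakonikolas, Kane and Nikishkin 2015). We show that for estimation over $\mathcal P_k$ the unknown cutoffs cost only a constant factor.

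Approximating a nonsmooth functional by one with an unbiased estimator, and the dual use of priors with matching moments, are ideas of Lepski, Nemirovski and Spokoiny (1999), developed by Cai and Low (2011). General results on the variance cost of reducing bias include Doss and Sethuraman (1989), Hirano and Porter (2012), and Derumigny and Schmidt-Hieber (2023). Here we obtain the order of the whole trade-off in the stated range of $V$, including the case of a single crossing.

## 2. A lower bound for the bias

The empirical estimator for $\mathcal P_k$ is

$$\hat\eta_k=\max_{A\in\mathcal A_k}\{G_n(A)-F_m(A)\}.$$

The class $\mathcal A_k$ has Vapnik–Chervonenkis dimension $k+1$, so the expected uniform error of either empirical measure on it is at most $C\sqrt{k/n}$ (Devroye and Lugosi 2001, Chapters 3 and 4). Changing one $X$ or one $Y$ changes $\hat\eta_k$ by at most $1/m$ or $1/n$, respectively. With the Efron–Stein inequality, these facts give

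$$|E\hat\eta_k-\eta|\le C\sqrt{k/n},\qquad \operatorname{var}(\hat\eta_k)\le 1/n\qquad\text{on }\mathcal P_k. \tag{1}$$

To measure how far the bias can be reduced, define

$$B(k,V)=\inf_T\ \sup_{\mathcal P_k}|ET-\eta|,$$

where the infimum is over estimators satisfying $\operatorname{var}(T)\le V/n$ throughout $\mathcal P_k$.

**Theorem 2.1.** *For $m\ge n\ge n_0$, $k\ge1$ and $2\le V\le e^{\sqrt n}$,*

$$B(k,V)\ge c\min\Big\{1,\sqrt{\frac{k}{n\log V}}\Big\}.$$

*For $k=1$ the bound remains true when $\mathcal P_1$ is replaced by the pairs satisfying (A1).*

The proof uses a single known $F$ and a known set of possible crossing points.

**Remark 1.** By (1) and Theorem 2.1, the worst-case bias of $\hat\eta_k$ has exact order $\min\{1,\sqrt{k/n}\}$. No fixed number of bootstrap iterations changes this order. To see this, let $\mathsf B$ denote bootstrap expectation. Each observation is resampled once on average, so $\mathsf B$ preserves the bounds on the effect of changing one observation. The corrected estimator $\sum_{i=0}^{J}(I-\mathsf B)^i\hat\eta_k$ therefore has variance at most $4^{J+1}/n$, and the theorem applies with $V=4^{J+1}$.

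**Remark 2.** These are worst-case statements. They are compatible with the bias of order $n^{-2/3}$ that Hsieh and Turnbull found at a fixed smooth pair crossing at a nonzero angle.

## 3. Bias-reduced estimators of η

We write $\eta$ as an integral over triples of points, in a form that does not refer to the crossings. The integrand depends on only four probabilities, and we estimate it from the four corresponding counts.

### 3.1 A representation of η

Our construction uses only the ordering of the pooled observations. The map $x\mapsto F(x)+G(x)$ preserves this ordering almost surely, and it preserves $\eta$ and each $\eta_k$. In the analysis we may therefore assume that $f$ and $g$ are Lebesgue densities on $[0,2]$ with $f+g=1$.

Extend both to $\Omega=[-1,3]$ by giving them the value $1/2$ on the added intervals, and keep the names $F,G$ for the resulting measures. Let $D(x)=\int_{-\infty}^x(f-g)$. For a triple $\mathbf x=(x,y,z)$ with $x<y<z$, put

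$$\Delta(\mathbf x)=|D(y)-D(x)|+|D(z)-D(y)|-|D(z)-D(x)|.$$

This is nonnegative, and it vanishes if there is no crossing in $(x,z)$.

**Lemma 3.1.** *For any Lipschitz function $D$ with compactly supported derivative, and any $w>0$,*

$$\frac12\int|D'|=\frac1{w^2}\iint_{x<y<x+w}|D(y)-D(x)|\,dx\,dy+\iiint_{x<y<z<x+w}\frac{\Delta(\mathbf x)}{(z-x)^3}\,d\mathbf x. \tag{2}$$

Triple integrals of this kind also occur in the study of rectifiable curves (Schul 2007).

Fix a Lipschitz probability density $\omega$ on the line, supported in $[1/2,1]$. For $s>0$ set

$$\chi(s)=\int_s^\infty\omega,\qquad \kappa_*(s)=\frac{\omega(s)}{s^2},\qquad \kappa(s)=\frac{\chi(s)-\chi(2s)}{s^3}.$$

Both $\kappa_*$ and $\kappa$ are nonnegative, Lipschitz and supported in $[1/4,1]$; we give them the value zero at the origin. For $v\in\mathbb R^4$ define

$$\delta(v)=|v_1^2-v_2^2|+|v_3^2-v_4^2|-|v_1^2-v_2^2+v_3^2-v_4^2|,$$

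$$\Psi_0(v)=\kappa_*(|v|^2)\,|v_1^2-v_2^2|+\kappa(|v|^2)\delta(v),\qquad \Psi_j(v)=\kappa(|v|^2)\delta(v)\quad(j\ge1).$$

Given $k$, let $w_j=2^{-j}/k$ and

$$v^{(j)}(\mathbf x)=w_j^{-1/2}\Big(\sqrt{F(x,y]},\ \sqrt{G(x,y]},\ \sqrt{F(y,z]},\ \sqrt{G(y,z]}\Big).$$

For triples in $\Omega$ we have $|v^{(j)}|^2=(z-x)/w_j$ and $\delta(v^{(j)})=\Delta/w_j$. Also,

$$\sum_{j\ge0}w_j^{-3}\kappa(s/w_j)=\chi(ks)/s^3. \tag{3}$$

Average (2) over $w$ with density $k\omega(kw)$, putting $z=x+w$ in the first term on the right. By (3), the result is

$$\eta=\sum_{j\ge0}w_j^{-2}\int\Psi_j\big(v^{(j)}(\mathbf x)\big)\,d\mathbf x. \tag{4}$$

Here and below the integral is over ordered triples in $\Omega$. No others contribute, since a contributing interval $(x,z)$ meets $[0,2]$ and has length at most one.

### 3.2 Estimation when k is given

The square roots in $v^{(j)}$ allow Poisson counts to be converted exactly into absolute values of normal variables. A deconvolution kernel (Stefanski and Carroll 1990) then gives the following lemma, which holds for small and large counts alike.

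**Lemma 3.2.** *Let $\Phi:\mathbb R^4\to\mathbb R$ be 1-Lipschitz, even in each coordinate, and zero outside a nonempty compact set $S$. Let $s>0$ and $d\ge1$. There is a function $\xi$ of four counts such that, whenever the counts are independent Poisson variables with means $v_i^2/(4ds^2)$,*

$$|E\xi-\Phi(v)|\le Cs\,\mathcal E(v),\qquad \operatorname{sd}(\xi)\le e^{Cd}s\,\mathcal E(v),$$

*where $\mathcal E(v)=\{1+\operatorname{dist}(v,S)/s\}^{-16}$.*

Choose a real number $d$ with $1\le d\le\sqrt n$ and $k\le nd$. Put

$$r=\sqrt{k/(nd)},\qquad s_j=2^{j/2}r,\qquad \tau_j=2^{3j/4}r,\qquad N=n/4.$$

At fine scales most triples contain no crossing, and their errors must not accumulate. We therefore threshold the integrands, setting

$$\Phi_0=\Psi_0,\qquad \Phi_j(v)=\kappa(|v|^2)\{\delta(v)-\tau_j\}_+\quad(j\ge1).$$

These functions are uniformly bounded and uniformly Lipschitz. Since $\delta(v)\le|v|^2$, they vanish identically unless $j$ belongs to the finite set $\mathcal J=\{j\ge0:\tau_j\le1\}$. For $j\in\mathcal J$, the function $\Phi_j$ vanishes outside $S_j$, where

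$$S_0=\{|v|\le1\},\qquad S_j=\{|v|\le1,\ \delta(v)\ge\tau_j\}\quad(j\ge1).$$

Next we form three independent Poisson processes $\mathcal X,\mathcal Y,\Pi$ on $\Omega$, with intensities $Nf$, $Ng$ and $N$. Take two disjoint batches from each sample, the four batch sizes being independent Poisson variables with mean $N$. One $X$ batch gives $\mathcal X$, one $Y$ batch gives $\mathcal Y$, and the other two together give $\Pi$. The points in the added intervals are simulated and placed to the left and right of all the data.

For a fixed triple $\mathbf x$, count the points of $\mathcal X$ and $\mathcal Y$ in $(x,y]$ and $(y,z]$. Because

$$Nw_j=1/(4ds_j^2), \tag{5}$$

these counts have the means required in Lemma 3.2, with $v=v^{(j)}(\mathbf x)$ and $s=s_j$. Let $\xi_j(\mathbf x)$ be the resulting estimate of $\Phi_j(v^{(j)}(\mathbf x))$, rescaling by the Lipschitz constant as needed. Define

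$$T^\circ=\sum_{j\in\mathcal J}\frac1{N^3w_j^2}\sum_{\substack{x<y<z\\ x,y,z\in\Pi}}\xi_j(x,y,z). \tag{6}$$

Let $T_{k,d}=T^\circ$ if at most $n$ observations are needed from each sample, and let $T_{k,d}=0$ otherwise.

**Theorem 3.1.** *There is an absolute constant $C_1\ge1$ such that, for $1\le d\le\sqrt n$, $k\le nd$ and all continuous $F,G$,*

$$|ET_{k,d}-\eta|\le C_1(r+\rho_k),\qquad \operatorname{var}(T_{k,d})\le\frac{e^{C_1d}}{n}\Big(1+\frac{\rho_k}{r}\Big).$$

On $\mathcal P_k$ we have $\rho_k=0$, and these bounds match Theorem 2.1.

**Theorem 3.2.** *For $m\ge n\ge n_0$, $k\ge1$ and $2\le V\le e^{\sqrt n}$,*

$$c\min\Big\{1,\sqrt{\frac k{n\log V}}\Big\}\le B(k,V)\le C\min\Big\{1,\sqrt{\frac k{n\log V}}\Big\}.$$

In this range of $V$, under (A1) alone, reducing the worst-case bias by a large factor $t$ is possible, and it requires $\log V$ of order $t^2$.

### 3.3 Estimation when k is unknown

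We take $d$ proportional to $\log k$ and combine the estimators by a version of the method of Lepski (1990). Put

$$n'=\lfloor n/3\rfloor,\qquad d_k=\max\{1,(\log k)/(4C_1)\},\qquad r_k=\sqrt{k/(n'd_k)}.$$

Let $\mathcal K$ be the finite set of $k\in\{1,2,4,\dots\}$ with $r_k\le1$. For $k\in\mathcal K$, let $\bar T_k$ be the median of three copies of $T_{k,d_k}$, computed from disjoint subsamples of size $n'$ from each population. Given $\Lambda\ge1$, let $J_k$ be the closed interval with centre $\bar T_k$ and radius $(C_1+\Lambda)r_k$.

Start from any estimator $\eta^0$. Move it to the nearest point of $J_k$ for each $k\in\mathcal K$ in increasing order, and finally to the nearest point of $[0,1]$. Call the result $\check\eta$. It is rank-based if $\eta^0$ is.

**Theorem 3.3.** *For $m\ge n\ge3$ and all continuous $F,G$,*

$$E(\check\eta-\eta)^2\le C\Lambda^2\min_{k\ge1}\Big\{\frac{k}{n\log(k+1)}+\rho_k^2\Big\}. \tag{7}$$

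*If (A1) holds, then also*

$$E(\check\eta-\eta)^2\le E(\eta^0-\eta)^2+\frac{C}{\Lambda^2n}. \tag{8}$$

We may take $\eta^0$ to be either estimator of Hsieh and Turnbull. With a large fixed $\Lambda$, it is then protected against failure of (A1), at the price of an arbitrarily small multiple of $1/n$ when (A1) holds.

**Corollary 3.1.** *For $m\ge n\ge n_0$ and every $k\ge1$,*

$$c\min\Big\{1,\frac{k}{n\log(k+1)}\Big\}\le\inf_T\sup_{\mathcal P_k}E(T-\eta)^2\le C\min\Big\{1,\frac{k}{n\log(k+1)}\Big\}.$$

*The estimator $\check\eta$ with $\Lambda=1$ attains the upper bound for all $k$ simultaneously. In particular, uniformly consistent estimation over $\mathcal P_{k_n}$ is possible if and only if $k_n=o(n\log n)$.*

**Remark 3.** We have not optimized the constants and make no claim about performance in small samples. The target is always $\eta$. We do not determine the minimax rate for estimating $\eta_k$ over pairs with $\rho_k>0$.

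## 4. Application to densities with arbitrarily many crossings

Suppose that a function $\varphi$ changes sign at most $k$ times. The test defined by its sign pattern differs from the best test only at points where $|f-g|\le|f-g-\varphi|$. Hence

$$\rho_k\le\int|f-g-\varphi|.$$

Let $f$ and $g$ be densities on $[0,1]$, with $f-g$ in a Hölder ball of order $\beta>0$. Taylor polynomials on $M$ equal subintervals give $\rho_k=O(M^{-\beta})$ for $k=M\lceil\beta\rceil$. Taking $M=\lceil(n\log n)^{1/(2\beta+1)}\rceil$ in (7), with $\Lambda=1$, we obtain

$$E(\check\eta-\eta)^2=O\big((n\log n)^{-2\beta/(2\beta+1)}\big)$$

uniformly over the ball. If $f-g$ instead has variation bounded by a constant, step functions give the same bound with $\beta=1$.

Lepski, Nemirovski and Spokoiny (1999) attained this rate for the $L_1$ norm in Gaussian white noise, and Han, Jiao and Mukherjee (2020) did so adaptively. Here it holds for two samples, with no knowledge of $\beta$ and no lower bound on the densities. Since $\rho_k$ is unchanged by an increasing change of scale, the smoothness need only hold on some unknown scale.

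## Appendix

### Proof of Theorem 2.1

*The family of distributions.* Fix a real, even, rapidly decreasing function $h$ such that

$$\hat h=0\text{ on }[-2,2],\qquad \int|h|=1,\qquad c_0:=\int x_+h(x)\,dx>0.$$

To obtain one, take $\hat h$ smooth, even, nonpositive, nonzero and supported in $\{2<|u|<3\}$, and normalize. Then $\int|x|h(x)\,dx=-\pi^{-1}\int\hat h(u)u^{-2}du>0$.

Put $C_2=8+64\int(1+x^2)|h|$. We choose absolute constants in this order: $b$ small, an integer $d_0$ large, and $n_0$ large. Set

$$d=\max\{d_0,\lceil\log V\rceil\},\qquad K=\min\{\lceil k/2\rceil,nd\},$$

$$p=\frac1{C_2K},\qquad \lambda=\sqrt{bd/n},\qquad \varepsilon=\lambda/d.$$

Then $d\le2\sqrt n$ and $\varepsilon^2/p\le bC_2\le1$. Define

$$t(x)=\{\sqrt p+\lambda\sin(x/d)\}^2,\qquad t^*=(\sqrt p+\lambda)^2.$$

Directly from these definitions,

$$0\le t^*-t(x)\le4\lambda\sqrt{t^*},\qquad t^*\le4d^2p,\qquad t(x)\le2p(1+x^2). \tag{9}$$

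For $0\le j\le d$, the function $t^j$ is a trigonometric polynomial with frequencies in $[-2,2]$. Hence

$$m_j:=\int\{t(x)-t^*\}^jh(x)\,dx=0\qquad(0\le j\le d). \tag{10}$$

Moreover,

$$|t(x)-p-2\sqrt p\,\varepsilon x|\le\sqrt p\,\varepsilon\big\{|x|^3/(3d^2)+x^2\sqrt{bC_2}\big\}.$$

So, for $b$ small and $d_0$ large,

$$\int\{t(x)-p\}_+h(x)\,dx\ge c_0\sqrt p\,\varepsilon. \tag{11}$$

Partition the line into consecutive intervals $I_0,\dots,I_{K+1}$ and fix a positive probability density on each. Let $F$ be the mixture of these densities with weights $(1-Kp,p,\dots,p,0)$. For $q$ in

$$Q=\Big\{q\in[0,t^*]^K:\ \sum_{i=1}^Kq_i\le1/4\Big\},$$

let $G_q$ have weights $(q_0,q_1,\dots,q_K,1/2)$, where $q_0=1/2-\sum_{i=1}^Kq_i\ge1/4$.

There is one sign change if $K=1$, and there are at most $K+1\le k$ otherwise. Thus $(F,G_q)\in\mathcal P_k$, and its index is

$$\eta(q)=\tfrac12+\sum_{i=1}^K(q_i-p)_+.$$

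Use this formula to define $\eta(q)$ on all of $[0,t^*]^K$.

Suppose that $T$ has variance at most $V/n$ and absolute bias at most $B$ on this family. We may assume $B\le1$. Put $\psi(q)=E_qT$ on $Q$, and $\psi(q)=\eta(q)$ elsewhere. Then $|\psi-\eta|\le B$ everywhere.

*The priors.* Let $\alpha=p/(2t^*)$, so that $1/(8d^2)\le\alpha\le1/2$. For $s\in[-1,1]$, let $\pi_s$ make the $q_i$ independent with the following law. With probability $\alpha$, take $q_i=t^*$. Otherwise take $q_i=t(x)$, where $x$ has density $|h|+sh$.

By (9) and the choice of $C_2$, the mean of $\sum q_i$ is at most $1/16$. If $\lambda^2\le p$, then $Kt^*\le4/C_2\le1/16$, so $\pi_s(Q)=1$. If $\lambda^2>p$, then $t^*\le4\lambda^2\le n^{-1/2}$. In that case Markov's inequality for $\exp(\sum q_i/t^*)$, with $e^u\le1+(e-1)u$ on $[0,1]$, gives $\pi_s(Q^c)\le e^{-1/(8t^*)}$. In both cases,

$$t^*\le1/4,\qquad \pi_s(Q^c)\le e^{-\sqrt n/8}. \tag{12}$$

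By (11), with $c_1=(c_0/2)\sqrt{b/C_2}$,

$$\frac{\partial}{\partial s}\int\eta\,d\pi_s\ge c_1\sqrt{\frac K{nd}}. \tag{13}$$

Write $q^{i,x}$ for $q$ with its $i$th coordinate replaced by $t(x)$. The integral $\int\psi(q^{i,x})h(x)\,dx$ does not depend on $q_i$, and $\pi_s(q_i=t^*)=\alpha$. Therefore

$$\frac{\partial}{\partial s}\int\psi\,d\pi_s=\frac{1-\alpha}{\alpha}\int\Gamma\,d\pi_s,\qquad \Gamma(q)=\sum_{i:\,q_i=t^*}\int\psi(q^{i,x})h(x)\,dx. \tag{14}$$

*Use of the variance bound.* Fix $q\in Q$. For each $i$ with $q_i=t^*$, we have $q^{i,x}\in Q$. The likelihood ratio of $G_{q^{i,x}}$ to $G_q$ is $1+\{t(x)-t^*\}U_i$, where

$$U_i=\frac{1_{I_i}}{t^*}-\frac{1_{I_0}}{q_0},\qquad E_qU_i=0,\qquad E_qU_iU_{i'}=\frac{1\{i=i'\}}{t^*}+\frac1{q_0}.$$

It follows that $\Gamma(q)=E_q(T\Xi)$, with

$$\Xi=\sum_{i:\,q_i=t^*}\int\prod_{l=1}^n\big[1+\{t(x)-t^*\}U_i(Y_l)\big]h(x)\,dx.$$

By (10), $E_q\Xi=0$ and

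$$E_q\Xi^2=\sum_{j>d}\binom njm_j^2\sum_{i,i'}(E_qU_iU_{i'})^j.$$

From (9) and (12), we have $m_j^2\le(16\lambda^2t^*)^j$ and

$$\sum_{i,i'}(t^*E_qU_iU_{i'})^j\le K2^j+4K^2t^*\le17Kd^22^j.$$

Choosing $32eb\le e^{-3}$ gives

$$E_q\Xi^2\le17Kd^2\sum_{j>d}\frac{(32bd)^j}{j!}\le17Kd^2e^{-3d}.$$

Since $V\le e^d$, the Cauchy–Schwarz inequality yields $|\Gamma(q)|\le5de^{-d}\sqrt{K/n}$ on $Q$. Off $Q$ we use $|\Gamma|\le K(K+2)$. By (12) and (14),

$$\Big|\frac{\partial}{\partial s}\int\psi\,d\pi_s\Big|\le40d^3e^{-d}\sqrt{K/n}+8d^2K(K+2)e^{-\sqrt n/8}.$$

As $d\le2\sqrt n$ and $K\le2n^{3/2}$, this is at most half the right side of (13) once $d_0$ and $n_0$ are large. Integrating the difference of the two derivatives over $[-1,1]$ gives

$$2B\ge c_1\sqrt{K/(nd)}.$$

Since $d\le C\log V$, this is the required bound.

When $k=1$, every pair with $q_1\ne p$ satisfies (A1), after the densities are suitably defined at the cutoff. The value $q_1=p$ has measure zero in every integral above, so it may be removed from $Q$. ∎

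### Proof of Lemma 3.1

Let $a(s)=\int|D(x+s)-D(x)|\,dx$. Continuity of translation in $L_1$ gives $a(s)/s\to\int|D'|$ as $s\downarrow0$. The first term on the right of (2) equals $A(w)=w^{-2}\int_0^wa$, so $A(0+)=\frac12\int|D'|$. By Fubini's theorem,

$$\int_{\mathbb R}\int_x^{x+s}\Delta(x,y,x+s)\,dy\,dx=2\int_0^sa-s\,a(s)=-s^3A'(s).$$

Divide by $s^3$ and integrate over $(0,w)$. ∎

### Proof of Lemma 3.2

Fix a real radial function $\phi$ on $\mathbb R^4$ whose Fourier transform is smooth, is supported in the unit ball, and equals one at zero. Define $\phi_d$ by $\hat\phi_d(u)=\hat\phi(u)e^{d|u|^2}$. The derivatives of $\hat\phi_d$ up to order 22 are bounded by $e^{Cd}$, so

$$|\phi_d(u)|\le e^{Cd}(1+|u|)^{-22}. \tag{15}$$

Put $\tilde\Phi(v)=\int\Phi(v+su)\phi_d(u)\,du$, which is even in each coordinate. Let $\sigma=s\sqrt{2d}$, and let $Z$ be standard normal in $\mathbb R^4$. The convolution of $\phi_d$ with the law of $\sqrt{2d}\,Z$ is $\phi$. Hence

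$$E\tilde\Phi(v+\sigma Z)=\int\Phi(v+su)\phi(u)\,du. \tag{16}$$

Given the counts $M_1,\dots,M_4$, let the $R_i^2$ be independent chi-square variables with $2M_i+1$ degrees of freedom, where $R_i\ge0$. We have $EM_i=v_i^2/(2\sigma^2)$. The classical Poisson mixture representation of the noncentral chi-square law shows that $\sigma R_i$ is distributed as $|v_i+\sigma Z_i|$. Thus $\tilde\Phi(\sigma R)$ has the law of $\tilde\Phi(v+\sigma Z)$. Define

$$\xi=E\{\tilde\Phi(\sigma R)\mid M_1,\dots,M_4\}.$$

If $s|u|<\operatorname{dist}(v,S)$, both $\Phi(v+su)$ and $\Phi(v)$ vanish. Together with the Lipschitz condition, this gives, for all $u$,

$$|\Phi(v+su)-\Phi(v)|\le s(1+|u|)^{17}\mathcal E(v). \tag{17}$$

The bias bound follows from (16), (17) and $\int\phi=1$. Applying (17) at $u+\sqrt{2d}\,Z$, and using (15) and $\int\phi_d=1$, we get

$$|\tilde\Phi(v+\sigma Z)-\Phi(v)|\le e^{Cd}s\,\mathcal E(v)\,(1+\sqrt{2d}\,|Z|)^{17}.$$

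Take second moments. Conditioning on the counts cannot increase the variance, so the bound on $\operatorname{sd}(\xi)$ follows. ∎

### Proof of Theorem 3.1

Write $\rho=\rho_k$. Until the last step, regard both samples as infinite, so that $T^\circ$ is always defined.

We use two standard facts about a Poisson process $\Pi$ of intensity $N$ (Last and Penrose 2017, Chapters 4 and 18). The Mecke formula says that the expected sum of an integrable function over ordered triples of $\Pi$ is $N^3$ times its integral. The Poincaré inequality says that every square integrable functional $H$ satisfies

$$\operatorname{var}H(\Pi)\le N\int E\{H(\Pi\cup\{x\})-H(\Pi)\}^2dx.$$

*Step 1: the effect of thresholding.* Choose $A\in\mathcal A_k$ attaining $\eta_k$, and call its at most $k$ boundary points the cutoffs. Let $D_*$ have derivative $g-f$ on $A$ and $f-g$ off $A$, and let $\Delta_*$ be the corresponding function of triples. Then $\int|D_*'|=2\eta$ and $\int D_*'=2\eta_k$. Hence the negative part $u$ of $D_*'$ has integral $\rho$. If $(x,z)$ contains no cutoff, then

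$$\Delta(\mathbf x)=\Delta_*(\mathbf x)\le2\int_x^zu. \tag{18}$$

Also $\int|D_*(x+s)-D_*(x)|\,dx\ge2s\eta_k$. So the first term on the right of (2), applied to $D_*$, is at least $\eta_k$. Letting $w\to\infty$ gives

$$\int\frac{\Delta_*(\mathbf x)}{(z-x)^3}\,d\mathbf x\le\rho. \tag{19}$$

Let $\bar\eta$ be the right side of (4) with $\Phi_j$ in place of $\Psi_j$. Then

$$\eta-\bar\eta=\sum_{j\ge1}w_j^{-3}\int\kappa\Big(\frac{z-x}{w_j}\Big)\min\{\Delta(\mathbf x),w_j\tau_j\}\,d\mathbf x.$$

By (3) and (19), the triples containing no cutoff contribute at most $\rho$. Those containing a cutoff, with $z-x\le w_j$, have volume at most $kw_j^3$. At level $j$ they contribute at most $Ckw_j\tau_j=C2^{-j/4}r$. Therefore

$$0\le\eta-\bar\eta\le Cr+\rho. \tag{20}$$

*Step 2: blocks.* Fix $j\in\mathcal J$, so that $s_j\le\tau_j\le1$. Divide $\Omega$ into $4k2^j$ cells of length $w_j$. A block of size $\ell$ is a union of $\ell$ consecutive cells. Assign each triple to the block whose first cell contains $x$ and whose last cell contains $z$.

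Call a block $I$ *marked* if $j=0$, or if some triple assigned to it has $\Delta>w_j\tau_j/2$. Put $\epsilon_I=1$ for marked blocks and $\epsilon_I=2^{-j}$ for the others.

Let $\mathbf x$ be assigned to a block $I$ of size $\ell$, and write $v=v^{(j)}(\mathbf x)$. Since $|v|^2\ge\ell-2$ and $S_j$ lies in the unit ball,

$$1+\operatorname{dist}(v,S_j)/s_j\ge\max\{1,|v|\}\ge\sqrt{\ell/3}.$$

If $I$ is unmarked, then $\delta(v)\le\tau_j/2$, and so

$$\operatorname{dist}(v,S_j)\ge c\tau_j=c2^{j/4}s_j.$$

Indeed, $\delta$ is Lipschitz on $\{|v|\le2\}$, and outside that ball the distance is at least one. Apply the first bound to twelve of the sixteen powers in Lemma 3.2. For unmarked blocks, apply the second bound to the other four. This gives

$$\mathcal E(v)\le C\ell^{-6}\epsilon_I. \tag{21}$$

We now count the marked blocks of size $\ell$. For $j=0$ there are at most $4k$. For $j\ge1$, at most $k\ell$ contain a cutoff. By (18), every other marked block satisfies $\int_Iu>w_j\tau_j/4$. Each point lies in at most $\ell$ blocks of this size, so the number of these is at most

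$$\frac{4\ell\rho}{w_j\tau_j}=4\ell k2^{j/4}\frac\rho r.$$

The unmarked blocks have total weight at most $4k$. Hence

$$\sum_{I\text{ of size }\ell}\epsilon_I\le C\ell k2^{j/4}(1+\rho/r). \tag{22}$$

*Step 3: the bias.* The triples assigned to one block have volume at most $(\ell w_j)^3$. By the Mecke formula, Lemma 3.2, (21) and (22), level $j$ contributes to $|ET^\circ-\bar\eta|$ at most

$$Cw_j^{-2}\sum_{\ell\ge1}(\ell w_j)^3s_j\ell^{-6}\cdot\ell k2^{j/4}(1+\rho/r)\le C2^{-j/4}(r+\rho).$$

Summing over $j$ and using (20), we obtain

$$|ET^\circ-\eta|\le C(r+\rho). \tag{23}$$

*Step 4: the variance.* Let $W_I$ be the sum of $\xi_j(\mathbf x)$ over the triples of $\Pi$ assigned to a block $I$ of size $\ell$. The number $P$ of points of $\Pi$ in $I$ is Poisson with mean $\nu=N\ell w_j$. There are at most $P^3$ terms in the sum, so Lemma 3.2 and (21) give

$$E\operatorname{var}(W_I\mid\Pi)\le e^{Cd}(1+\nu)^6s_j^2\ell^{-12}\epsilon_I^2.$$

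If $\Phi_j(v)\ne0$, then $\mathcal E(v)=1$. Consequently $|E\xi_j(\mathbf x)|\le C\mathcal E(v)$ for every triple. Adding a point of $I$ to $\Pi$ thus changes $E(W_I\mid\Pi)$ by at most $CP^2\ell^{-6}\epsilon_I$, while adding a point elsewhere has no effect. The Poincaré inequality gives

$$\operatorname{var}E(W_I\mid\Pi)\le C(1+\nu)^5\ell^{-12}\epsilon_I^2.$$

By (5), $1+\nu\le5d\ell Nw_j$ and $s_j^2\le1/(Nw_j)$. Adding the two bounds, we get

$$\operatorname{var}\Big(\frac{W_I}{N^3w_j^2}\Big)\le e^{Cd}\ell^{-6}\epsilon_I^2\,\frac{w_j}{n}.$$

The variable $W_I$ depends only on the three processes inside $I$. Disjoint blocks therefore give independent variables, and each block meets fewer than $2\ell$ blocks of its own size. By (22) and $\epsilon_I^2\le\epsilon_I$,

$$\operatorname{var}\Big(\sum_{I\text{ of size }\ell}\frac{W_I}{N^3w_j^2}\Big)\le e^{Cd}\ell^{-4}2^{-3j/4}\,\frac{1+\rho/r}{n}.$$

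The square roots are summable over $\ell$ and $j$. Hence

$$\operatorname{var}(T^\circ)\le e^{Cd}(1+\rho/r)/n. \tag{24}$$

*Step 5: finite samples.* The number of observations needed from each sample is Poisson with mean $n/2$. The probability that either number exceeds $n$ is at most $2e^{-n/6}$.

Since $1/n\le r\le1$ and $\rho\le1$, (23) and (24) imply $|ET^\circ|\le C$ and $E(T^\circ)^2\le e^{Cd}$. The Cauchy–Schwarz inequality and $d\le\sqrt n$ then give

$$|ET_{k,d}-ET^\circ|\le e^{C\sqrt n-n/12}\le Cr.$$

Finally,

$$\operatorname{var}(T_{k,d})\le E(T_{k,d}-ET^\circ)^2\le\operatorname{var}(T^\circ)+Ce^{-n/6}.$$

Both assertions follow. ∎

### Proof of Theorem 3.2

The lower bound is Theorem 2.1. For the upper bound, if $\log V<C_1$, use $\hat\eta_k$, which lies in $[0,1]$ and satisfies (1). Otherwise put $d=(\log V)/C_1$. If $k\le nd$, apply Theorem 3.1 with $\rho_k=0$. If $k>nd$, the estimator $T=0$ suffices. ∎

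### Proof of Theorem 3.3

We have $d_k^3\le k$ for every $k$. For $k\in\mathcal K$ this implies $d_k^2\le k/d_k\le n'$, so Theorem 3.1 applies at sample size $n'$. Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of one copy of $T_{k,d_k}$. Then

$$|\mu_k-\eta|\le C_1(r_k+\rho_k),\qquad \sigma_k^2\le\frac{Ck^{1/4}(r_k+\rho_k)}{nr_k}.$$

If the median is more than $t$ from $\mu_k$, then so are at least two of the three copies. Chebyshev's inequality gives $P(|\bar T_k-\mu_k|>t)\le3\sigma_k^4/t^4$.

Put $a_k=\Lambda(r_k+\rho_k)$ and $\zeta_k=(|\bar T_k-\mu_k|-a_k)_+$. Then

$$E\zeta_k^2\le\int_{a_k}^\infty6(t-a_k)\frac{\sigma_k^4}{t^4}\,dt=\frac{\sigma_k^4}{a_k^2}\le\frac{C\log(k+1)}{\Lambda^2n\sqrt k}.$$

Summing over powers of two shows that $\zeta=\max_{k\in\mathcal K}\zeta_k$ satisfies

$$E\zeta^2\le C/(\Lambda^2n). \tag{25}$$

By construction, $|\bar T_k-\eta|\le(C_1+\Lambda)(r_k+\rho_k)+\zeta$. Therefore

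$$\operatorname{dist}(\eta,J_k)\le(C_1+\Lambda)\rho_k+\zeta,\qquad \sup_{x\in J_k}|x-\eta|\le(C_1+\Lambda)(2r_k+\rho_k)+\zeta. \tag{26}$$

If $x'$ is the point of a closed interval $J$ nearest to $x$, then

$$|x'-\eta|\le\max\{|x-\eta|,\operatorname{dist}(\eta,J)\}. \tag{27}$$

Fix $k\in\mathcal K$. Use the second bound of (26) at step $k$, and the first bound with (27) at all later steps. Since $\rho_k$ is nonincreasing in $k$ and $\eta\in[0,1]$,

$$|\check\eta-\eta|\le(C_1+\Lambda)(2r_k+\rho_k)+\zeta.$$

As $d_k$ has order $\log(k+1)$, this and (25) give the bound in (7) for $k\in\mathcal K$. For general $k$, round up to a power of two. If that power is not in $\mathcal K$, then $k/(n\log(k+1))\ge c$, and the bound follows from $|\check\eta-\eta|\le1$.

Under (A1) every $\rho_k$ is zero. Then (26) and (27) give $|\check\eta-\eta|\le\max\{|\eta^0-\eta|,\zeta\}$, and (8) follows from (25). ∎

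### Proof of Corollary 3.1

The upper bound follows from (7) and $\check\eta\in[0,1]$.

For the lower bound, first let $k\le n^2$. If the maximum MSE of $T$ exceeds $(k+1)/n$, there is nothing to prove. Otherwise Theorem 2.1 applies with $V=k+1$, which is at most $e^{\sqrt n}$ for $n\ge n_0$, and the squared bias gives the result. For $k>n^2$, use $\mathcal P_{n^2}\subset\mathcal P_k$.

Finally, $k_n/(n\log(k_n+1))\to0$ if and only if $k_n=o(n\log n)$. Since estimators may be truncated to $[0,1]$, uniform consistency is equivalent to the maximum MSE tending to zero. ∎
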